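\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dn}{\mathrm{down}}
\numberwithin{equation}{section}

\title{Linear programming fictitious play in finite electricity markets: sharp convergence exponents and a cycling example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumitrescu, Leutscher and Tankov compute the equilibrium of their mean-field game of energy transition by linear programming fictitious play, and observe numerically that the exploitability after $n$ iterations is of order $1/n$. We prove this rate for all markets with finite state spaces, Lipschitz piecewise smooth supply curves and a baseline supply whose slope is bounded away from zero. We then show that the rate does not carry over to prices and capacities. For each $\delta>0$ we construct a market with twelve dates and a purpose-built cost chain in which the price error is at least of order $n^{-1/2-\delta}$, and the installed capacity swings forever between less than $2\%$ and more than $24\%$ of the fleet. This happens for every initial guess and every solver that returns vertices. The example is optimal in two respects. In each market of our class the price error is $O(n^{-1/2-\eta})$ for some $\eta>0$, and it is $O(1/n)$ whenever the iterates converge.
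\end{abstract}

\textbf{Key words}: Electricity market, mean-field games, optimal stopping, fictitious play, Frank--Wolfe algorithm, lower bounds\\

\textbf{MSC Classification}: 91A16, 91A26, 90C25

\section{Introduction}

The model of \cite{source} describes the replacement of conventional plants by renewable ones under an uncertain carbon price as a mean-field game (MFG) of optimal stopping. Its economic conclusions are read from two quantities, the electricity price and the installed capacity. Both are computed by linear programming fictitious play (LPFP), which repeatedly computes a best response to the average of the earlier ones. The evidence of convergence concerns a third quantity, the exploitability, which is the gain available to producers who deviate from the current iterate. Figure~2 of \cite{source} suggests that it decays like $1/n$ in the number $n$ of iterations. No rate is proved there.

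We ask whether this observation is a theorem, and how far it extends to prices and capacities. Under Assumption~\ref{ass} below (finite state spaces and regular, strictly increasing supply), which covers the numerical example of \cite{source}, we obtain the following answers.
\begin{enumerate}[(1)]
\item The exploitability is $O(1/n)$, whether or not the equilibrium is unique or nondegenerate (Theorem~\ref{thm expl}).
\item The price error is $O(n^{-1/2-\eta})$, with $\eta>0$ depending on the market. It is $O(1/n)$ if the iterates converge, in particular if the equilibrium is unique (Theorem~\ref{thm price}).
\item No $\eta>0$ works for all markets, and the installed capacity need not converge (Theorem~\ref{thm example}). Both failures occur together, for all initial guesses and all choices of vertex best responses, while the exploitability is exactly of order $1/n$.
\end{enumerate}

Statement (3) is the main result. The game has a concave potential and a unique equilibrium price, so one would not expect it to cycle. The cycles come from marginal plants. A plant whose cost equals the equilibrium price produces nothing at equilibrium, but it changes the slope of the supply curve. This slope converts the rounding errors of the algorithm into price errors, which decide the next best response. We use this channel to make three groups of plants drive each other out in turn. The slope then oscillates forever, and each oscillation multiplies the accumulated imbalance between supply and demand at two other dates.

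The example uses the rewards and the merit order of \cite{source}, but its cost chain and demand are not the calibrated ones. It is an asymptotic statement, and we do not claim that the figures of \cite{source} are inaccurate.

\paragraph{Literature review} The entry and exit game originates in \cite{adt}. Fictitious play for MFGs was introduced in \cite{ch}, and its linear programming version in \cite{dlt}, where convergence is shown without a rate. An exploitability of order $1/t$ is known for the continuous-time learning dynamics \cite{perrin}. The recent preprint \cite{entropy} obtains exploitability $O(1/n)$ and strategy error $O(n^{-1/2})$ for monotone stopping games with entropy regularization. The algorithm of \cite{source} is not regularized, and its best responses are discontinuous.

In potential games, fictitious play is a Frank--Wolfe method. This link gives exploitability bounds of order $n^{-1/2}$, up to logarithms, in \cite{geist,lp}. We use the dual description of the method \cite{bach,aw}, and our preliminary Proposition~\ref{prop uniform} adapts the last-iterate argument of Shamir and Zhang \cite{sz}. Improved Frank--Wolfe rates on polytopes under strict complementarity appear in \cite{wkp}. When supply is affine in the price with a fixed slope, and the price bounds do not bind, LPFP eventually reduces to herding. In that case the rate $1/n$ follows from the perceptron cycling theorem \cite{bl,gelfand}. Our results show that this conclusion survives when the slopes converge and can fail when they do not.

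Cycles of fictitious play in games without a potential go back to Shapley \cite{shapley}. The ring of three inhibitions that we embed in the market is the classical oscillator of \cite{gp}; see also \cite{jordan}. The closest counterexamples are those of Bolte, Combettes and Pauwels \cite{bcp}, who design smooth convex objectives on which Frank--Wolfe iterates do not converge. Here the objective must be the welfare of a merit order market, the failure occurs from every starting point, and it slows the convergence of the price by a sharp power of $n$.

Section~\ref{sec upper} recalls the model and proves the upper bounds. Section~\ref{sec example} constructs the example. The Appendix states the polyhedral error bound that we use.

\paragraph{Notation.} We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The letters $c$ and $C$ denote positive constants which depend only on the market and may change from line to line.

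\section{Convergence rates of the LPFP algorithm}\label{sec upper}

\subsection{Model description}

\paragraph{Supply and price formation.} We take the market of \cite[Section~3]{source}, but allow the baseline cost and the capacity factor to be functions of arbitrary finite Markov chains. Let $\X$ be the set of occupation measures $x=(\mu,m,\bar\mu,\bar m)$ of randomized stopping times of the two populations. Here $m_t(u)$ is the distribution of the conventional plants still in the market at date $t$, given the history $u$ of the carbon price, and $\bar m_t(u)$ is that of the renewable projects not yet built. The measures $\mu,\bar\mu$ describe the producers who stop. The set $\X$ is a polytope.

There is one price for each triple $h=(t,u,e)$, where $t<T$, the history $u$ has probability $p_t(u)>0$, and $e$ is the peak or off-peak block, of relative length $c_e$. Put $\omega_h=\exp(-\rho t\Delta_t)\Delta_t\,p_t(u)c_e$, where $\rho$ is the discount rate and $\Delta_t$ the time step. Norms and gradients of price vectors refer to $\langle y,z\rangle=\sum_h\omega_hy_hz_h$. The supply at price $q$ is
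$$S_h(x,q)=S^b(q)+I_C\int\bar\alpha\big(q-b_h(\xi)\big)\,m_t(u)(d\xi)+S^r\big(t,\bar m_t(u)\big).$$
The three terms are the baseline supply, the conventional supply and the renewable supply, which is affine in $\bar m$. The number $b_h(\xi)$ is the cost in state $\xi$, carbon included, and $\bar\alpha$ is the utilization rate. Given the demand $D_h\geq0$, the price is
$$P_h(x)=\inf\{q\geq0:S_h(x,q)\geq D_h\}\wedge p_{max}.$$
The following assumption is in force throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(1)]
\item The horizon and the state spaces of the producers and of the common noise are finite, and the costs $b_h(\xi)$ are nonnegative.
\item The function $S^b$ is $C^1$, with $S^b(0)=0$ and derivative at least $c_b>0$.
\item The function $\bar\alpha:\mathbb R\to[0,1]$ is nondecreasing and Lipschitz, vanishes on $\mathbb R_-$, and has one-sided derivatives everywhere.
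\end{enumerate}
\end{assumption}

Thus the slopes of $S_h(x,\cdot)$ on $[0,p_{max}]$ lie in an interval $[c_b,L]$ independent of $h$ and $x$.

\paragraph{Rewards.} At price $q$, a conventional plant with cost $b$ earns $\int_0^q\bar\alpha(q'-b)dq'$ per unit of time and pays a fixed cost $\kappa_C$. A renewable plant earns $q$ times its capacity factor. Weight the expected rewards of the two populations by their capacities $I_C$ and $I_R$. Up to a function of the price vector $p$ alone, the sum equals
$$\mathcal L(x,p)=\sum_h\omega_h\int_0^{p_h}\big(S_h(x,q)-D_h\big)dq+\ell(x),$$
where the linear form $\ell$ collects fixed costs, investment costs and scrap values. The best responses to $p$ maximize the affine function $\mathcal L(\cdot,p)$, and $P(x)$ minimizes the strongly convex function $\mathcal L(x,\cdot)$ on the box $\prod_h[0,p_{max}]$. Hence $x^\star$ is an LP MFG Nash equilibrium if and only if $(x^\star,P(x^\star))$ is a saddle point of $\mathcal L$. As in \cite{source}, equilibria exist and share the same price $p^\star$.

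\begin{definition}[\textit{Runs and exploitability}]
A \emph{run} of LPFP \cite[Algorithm~1]{source} starts from any $x_0\in\X$ and satisfies
$$v_{n+1}\in\argmax_{v\in\X}\mathcal L(v,P(x_n)),\qquad x_{n+1}=\frac{nx_n+v_{n+1}}{n+1},\qquad n\geq0.$$
It is a \emph{vertex run} if each $v_n$ is a vertex of $\X$, as with the simplex method. The \emph{exploitability} is $\varepsilon_n=\mathcal L(v_{n+1},P(x_n))-\mathcal L(x_n,P(x_n))$.
\end{definition}

Thus $\varepsilon_n$ is the capacity-weighted sum of the two exploitabilities plotted in \cite{source}.

\subsection{Rate of the exploitability}

Fix an equilibrium $x^\star$ and a run. Let $Y$ be the price box translated by $-p^\star$. For $y\in Y$ set
$$f_x(y)=\mathcal L(x,p^\star+y)-\mathcal L(x^\star,p^\star),\qquad g_x=\nabla f_x(0),$$
and let $M=\max_{x,y}|\nabla f_x(y)|$ be the largest norm of the excess supply. Each $f_x$ is $c_b$-strongly convex with $L$-Lipschitz gradient, and $f_x(0)\leq0$. Define
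$$y_n=P(x_n)-p^\star,\quad F_n=\sum_{k=1}^nf_{v_k}=nf_{x_n},\quad\Phi_n=\max_xf_x(y_n),\quad\Psi_n=-F_n(y_n),\quad R_n=-F_n(0).$$
The point $y_n$ minimizes $F_n$ on $Y$, the origin minimizes $f_{x^\star}$, and $\Phi_n=f_{v_{n+1}}(y_n)$. Therefore
\begin{equation}\label{basic}
\varepsilon_n=\Phi_n+\frac{\Psi_n}n,\qquad\Phi_n\geq\frac{c_b}2|y_n|^2,\qquad\Psi_n-R_n\geq\frac{c_bn}2|y_n|^2,\qquad R_n\geq0.
\end{equation}
Adding the optimality conditions at $y_n$ and $y_{n+1}$ gives $|y_{n+1}-y_n|\leq M/(c_bn)$. Moreover, for $n\geq0$ and $y\in Y$,
$$F_{n+1}(y)\geq-\Psi_n+\Phi_n-M|y-y_n|+\frac{c_b(n+1)}2|y-y_n|^2.$$
With $a=M^2/(2c_b)$, this yields
\begin{equation}\label{descent}
\Psi_{n+1}\leq\Psi_n-\Phi_n+\frac a{n+1}.
\end{equation}
We begin with a bound that does not depend on the number of states or scenarios.

\begin{proposition}\label{prop uniform}
For $n\geq1$ we have $\Psi_n\leq a(1+\log n)$ and $\varepsilon_n\leq4a(1+\log n)/n$.
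\end{proposition}

\begin{proof}
Let $H_n=\sum_{k\leq n}1/k$. Summing \eqref{descent} gives $\Psi_n+\sum_{k<n}\Phi_k\leq aH_n$. For $0\leq j\leq n$, let $A_j$ be the average of $\Phi_j,\dots,\Phi_n$. We have
$$-\Psi_{n+1}\leq F_{n+1}(y_j)\leq-\Psi_j+(n-j+1)\Phi_j.$$
Together with \eqref{descent}, this gives $A_j\leq\Phi_j+a/(j+1)$. Since $(n-j)A_{j+1}=(n-j+1)A_j-\Phi_j$, we deduce that $A_{j+1}\leq A_j+a/((j+1)(n-j))$ for $j<n$. Hence
$$\Phi_n=A_n\leq\frac{aH_{n+1}}{n+1}+\frac{2aH_n}{n+1}\leq\frac{3aH_n}n,$$
and we conclude by \eqref{basic}.
\end{proof}

\paragraph{The critical cone.} To remove the logarithm, let $J$ be the set of vertices $j$ of $\X$ with $f_j(0)=0$. Let $\mathcal T$ be the cone generated by $Y$, which coincides with $Y$ near the origin, and put
$$\C=\{z\in\mathcal T:\langle g_j,z\rangle\leq0\text{ for all }j\in J\}.$$
Denote by $y_n^\circ$ the minimizer of $F_n$ on $\C\cap Y$, and set $\Psi_n^\circ=F_n(0)-F_n(y_n^\circ)$. Then
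\begin{equation}\label{circ}
\frac{c_bn}2|y_n^\circ|^2\leq\Psi_n^\circ\leq\Psi_n-R_n.
\end{equation}
By \eqref{basic}, \eqref{circ} and Proposition~\ref{prop uniform}, $y_n$ and $y_n^\circ$ tend to zero, uniformly over runs. So there is $n_0$, depending only on the market, such that the following facts hold for $n\geq n_0$.
\begin{enumerate}[(a)]
\item Every vertex that is a best response to $P(x_n)$ belongs to $J$. In particular $R_n$ equals a constant $R$.
\item The $h$-th component of $\nabla F_n(y_n)$ vanishes whenever $y_{n,h}\neq0$, because that price is then interior. Also, $\langle\nabla F_n(y_n),z\rangle\geq0$ for $z\in\mathcal T$.
\item $\langle\nabla F_n(y_n^\circ),z\rangle\geq0$ for $z\in\C$, with equality for $z=y_n^\circ$.
\end{enumerate}
Expanding $F_n(0)$ around $y_n$ and around $y_n^\circ$, we obtain from (b) and (c)
\begin{equation}\label{reverse}
\Psi_n-R\leq\frac{Ln}2|y_n|^2,\qquad\Psi_n^\circ\leq\frac{Ln}2|y_n^\circ|^2.
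\end{equation}

\begin{theorem}\label{thm expl}
For every run and every $n\geq1$,
$$\varepsilon_n\leq\frac Cn,\qquad|y_n|^2+|y_n^\circ|^2\leq\frac Cn,\qquad|y_n-y_n^\circ|\leq\frac Cn.$$
\end{theorem}

\begin{proof}
It suffices to consider large $n$.

\textit{Step 1.} By \eqref{basic} and \eqref{reverse}, $\Phi_n\geq c_b(\Psi_n-R)/(Ln)$. Then \eqref{descent} gives
$$\Psi_{n+1}-R\leq\Big(1-\frac{c_b}{Ln}\Big)(\Psi_n-R)+\frac an.$$
Hence $\Psi_n\leq C$, and the second bound follows from \eqref{basic} and \eqref{circ}. By (a) and the definition of $\C$,
\begin{equation}\label{flat}
f_{v_{n+1}}(y_n^\circ)\leq\frac L2|y_n^\circ|^2\leq\frac Cn.
\end{equation}

\textit{Step 2.} Put $E_n=F_n(y_n^\circ)-F_n(y_n)$, so that $0\leq E_n\leq C$. Let $\bar y$ be the projection of $y_n$ on the polyhedral cone
$$\{z\in\C:z_h=0\text{ whenever }y_{n,h}=0\}.$$
Only finitely many such cones occur. The point $y_n$ can violate only the constraints $\langle g_j,z\rangle\leq0$, and by convexity $\langle g_j,y_n\rangle\leq f_j(y_n)\leq\Phi_n$. Lemma~\ref{hoffman} gives $|\bar y-y_n|\leq C\Phi_n$. Since $|\bar y|\leq|y_n|$, we have $\bar y\in Y$ for large $n$. By (b), $\langle\nabla F_n(y_n),\bar y-y_n\rangle=0$. Therefore
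\begin{equation}\label{errorbound}
E_n\leq F_n(\bar y)-F_n(y_n)\leq Cn\Phi_n^2.
\end{equation}

\textit{Step 3.} By \eqref{descent} and \eqref{flat},
$$E_{n+1}\leq F_{n+1}(y_n^\circ)+\Psi_{n+1}\leq E_n-\Phi_n+\frac Cn.$$
Multiplying by $n+1$, and using \eqref{errorbound} and $E_n\leq C$, we get
$$(n+1)E_{n+1}\leq nE_n-c\sqrt{nE_n}+C.$$
The sequence $nE_n$ thus increases by at most $C$ at each step, and does not increase when it exceeds $(C/c)^2$. It is therefore bounded. Since $E_n\geq c_bn|y_n-y_n^\circ|^2/2$, the third bound follows. Finally, $\Phi_n\leq f_{v_{n+1}}(y_n^\circ)+M|y_n-y_n^\circ|\leq C/n$, and \eqref{basic} gives the first bound.
\end{proof}

\begin{remark}
By \eqref{basic}, $\varepsilon_n\geq R_n/n$, and $R_n$ is nondecreasing. So the exploitability is exactly of order $1/n$ as soon as one computed best response is not optimal at the price $p^\star$.
\end{remark}

\subsection{Rate of the price}

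\begin{theorem}\label{thm price}
Let $\beta=\min(c_b/L,1/4)$.
\begin{enumerate}[(1)]
\item Every run satisfies $|P(x_n)-p^\star|\leq Cn^{-(1+\beta)/2}$.
\item If $(x_n)$ converges, then $|P(x_n)-p^\star|=O(1/n)$.
\item If the equilibrium $x^\star$ is unique, then every run satisfies $x_n-x^\star=O(1/n)$.
\end{enumerate}
In (2) and (3), the implied constants may depend on the run.
\end{theorem}

\begin{proof}
\textit{Step 1.} Let $J_0$ be the set of $j\in J$ such that $g_j$ is orthogonal to $\C$, and let $J_1=J\setminus J_0$. For $n\geq n_0$, write $v_{n+1}$ as a convex combination of vertices that are best responses to $P(x_n)$. Let $k_{n+1}-k_n$ be the total weight of those in $J_1$, with $k_{n_0}=0$. Put $w_n=\nabla F_n(0)$.

For each $j\in J_1$ there is $z\in\C$ with $\langle g_j,z\rangle=-1$. The sum $\bar z\in\C$ of these vectors satisfies
\begin{equation}\label{witness}
\langle w_n,\bar z\rangle\leq C-k_n.
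\end{equation}
By (b), $\langle w_n,\bar z\rangle\geq-Ln|y_n||\bar z|$. Hence $k_n\leq C\sqrt n$.

Let $j$ be a vertex appearing in $v_{n+1}$. Then $f_j(y_n)=\Phi_n\geq0$. By Theorem~\ref{thm expl}, both $|y_{n+1}^\circ-y_n|$ and $|y_{n+1}^\circ|^2$ are at most $C/n$. It follows that $\langle g_j,y_{n+1}^\circ\rangle\geq-C/n$. This scalar product vanishes if $j\in J_0$, so
\begin{equation}\label{cheap}
\langle g_{v_{n+1}},y_{n+1}^\circ\rangle\geq-\frac Cn(k_{n+1}-k_n).
\end{equation}

\textit{Step 2.} We prove (1). We have $\Psi_{n+1}^\circ\leq\Psi_n^\circ-f_{v_{n+1}}(y_{n+1}^\circ)$. Strong convexity, \eqref{reverse} and \eqref{cheap} give
$$\Big(1+\frac\beta{n+1}\Big)\Psi_{n+1}^\circ\leq\Psi_n^\circ+\frac Cn(k_{n+1}-k_n).$$
Multiply by $\prod_{l\leq n}(1+\beta/l)$, which is of order $n^\beta$, and sum over $n$. The series $\sum_nn^{\beta-1}(k_{n+1}-k_n)$ converges, since its $l$-th dyadic block is at most $C2^{l(\beta-1/2)}$. Thus $\Psi_n^\circ\leq Cn^{-\beta}$. We conclude by \eqref{circ} and Theorem~\ref{thm expl}.

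\textit{Step 3.} We prove (2). Put $z_n=ny_n^\circ$. From
$$0\geq F_n(y_n^\circ)-F_n(0)\geq-C(1+k_n)|y_n^\circ|+\frac{c_bn}2|y_n^\circ|^2$$
we get $|z_n|\leq C(1+k_n)$. By Theorem~\ref{thm expl}, it suffices to show that $k_n$ is bounded. Suppose that $k_n\to\infty$; then $\bar z\neq0$.

Let $x_\infty=\lim x_n$. Let $s_h$ and $s_h'$ be the right and left derivatives of $S_h(x_\infty,\cdot)$ at $p_h^\star$, with $s_h'=c_b$ if $p_h^\star=0$. Define
$$Q(z)=\frac12\sum_h\omega_h\big(s_h(z_h^+)^2+s_h'(z_h^-)^2\big),\qquad\Theta_n=\max_{z\in\C}\big(-\langle w_n,z\rangle-Q(z)\big),$$
and let $\hat z_n$ be the maximizer. The vector $\nabla f_x(y)-g_x$ is affine in $x$ with coefficients $O(|y|)$. Hence $\nabla F_n(y_n^\circ)=w_n+\nabla Q(z_n)+e_n$, with $|e_n|=o(1)|z_n|$. Adding (c) to the optimality condition of $\hat z_n$ gives $c_b|\hat z_n-z_n|\leq|e_n|=o(k_n)$. Both vectors lie in $\C$, so only vertices of $J_1$ contribute to their scalar products with $g_{v_n}$. By \eqref{cheap},
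$$\Theta_{n+1}-\Theta_n\leq-\langle g_{v_{n+1}},\hat z_{n+1}\rangle\leq(k_{n+1}-k_n)\,o(k_{n+1}).$$
Summing gives $\Theta_n=o(k_n^2)$. On the other hand, taking for $z$ a small multiple of $k_n\bar z$ and using \eqref{witness}, we find $\Theta_n\geq ck_n^2$ for large $n$. This is a contradiction.

\textit{Step 4.} We prove (3). The equilibria form the polyhedron of all $x\in\X$ such that $f_x(0)=0$ and $g_x$ lies in the dual cone of $\mathcal T$. By (a) and (b), $x_n$ violates these conditions by at most $R/n$ and $L|y_n|$ respectively. By Lemma~\ref{hoffman}, its distance to the set of equilibria is $O(1/n+|y_n|)$. If this set is $\{x^\star\}$, then $x_n$ converges and (2) applies.
\end{proof}

\section{A market with cycling capacities and slowly converging prices}\label{sec example}

\subsection{Markets with a single exit decision}

We first identify a family of discrete dynamics that LPFP can be made to follow.

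\begin{definition}[\textit{Networks}]
A \emph{network} consists of finitely many types $i$, coordinates $h=1,\dots,H$, weights $\lambda_h>0$, demands $d_h\geq0$, outputs $A_{ih}\geq0$ and reserves $B_{ih}\geq0$. In a \emph{trajectory}, each type is either on or off at each iteration $n\geq1$. Let $N_i(n)$ count the iterations up to $n$ at which $i$ is on, and put
$$r_h(n)=nd_h-\sum_iA_{ih}N_i(n),\qquad y_h(n)=\frac{r_h(n)^+}{n+\sum_iB_{ih}N_i(n)}-\frac{r_h(n)^-}n,$$
$$\Sigma_i(n)=n\sum_h\lambda_h\Big(A_{ih}y_h(n)+\tfrac12B_{ih}\big(y_h(n)^+\big)^2\Big).$$
For $n\geq1$, type $i$ must be on at iteration $n+1$ if its \emph{score} $\Sigma_i(n)$ is positive, and off if it is negative. The first iteration and all ties are arbitrary.
\end{definition}

\begin{lemma}\label{realize}
Consider a network such that $d_h=\sum_iA_{ih}\chi_i$ for all $h$ and some $\chi_i\in[0,1]$. Let $I_i>0$ satisfy $\sum_iI_i=1$. There is a market satisfying Assumption~\ref{ass}, with $H+2$ dates, no common noise and no renewable producers, in which every vertex run follows a trajectory of the network, in the following sense. For $n\geq1$:
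\begin{enumerate}[(1)]
\item the installed capacity under $x_n$ is $\sum_iI_iN_i(n)/n$ at every date;
\item the price error at date $h\in\{1,\dots,H\}$ is a fixed positive multiple of $y_h(n)$;
\item $\varepsilon_n\geq c\,|\Sigma_i(n)|\min(N_i(n),n-N_i(n))/n^2$ for every type $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take dates $0,\dots,H+1$, time step $1$ and any discount factor $\gamma\in(0,1]$. Peak and off-peak demands are equal, so there is one price per date. Let $I_C=1$, $\kappa_C=3$, $\bar\alpha(z)=\min(z^+,1)$ and $S^b(q)=c_bq$, with no carbon cost and no scrap value. Define
$$e_h=e\sqrt{\lambda_h\gamma^{-h}},\qquad a_{ih}=\frac{c_be_hA_{ih}}{I_i},\qquad b_{ih}=\frac{c_bB_{ih}}{I_i}.$$
Choose $e>0$ so that $e_h\sum_iA_{ih}\leq1$ for all $h$. Then choose $c_b>0$ so that $\sum_h(a_{ih}+b_{ih})\leq1$ for all $i$.

A plant has type $i$ with probability $I_i$. Its state consists of its type, the date and its cost. The cost at date $0$ is $3$. At the dates $h=1,\dots,H$, independently, the cost is $0$ with probability $a_{ih}$, is $2$ with probability $b_{ih}$, and is $3$ otherwise. The demand is $0$ at date $0$, is $c_b(2+e_hd_h)$ at date $h$, and is $c_bp_{max}+1$ at the last date. The first price is therefore always $0$ and the last is always $p_{max}$. For $p_{max}\geq3$ large enough, we can choose a nonnegative last cost for type $i$ such that its discounted net profit at the last date equals
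\begin{equation}\label{terminal}
3+\sum_{h=1}^H\gamma^h\big(3-\tfrac32a_{ih}\big).
\end{equation}

For any $x\in\X$, the supply at date $h$ is at most $2c_b$ at price $1$, and at least $3c_b$ at price $3$. The price is thus $2+\delta_h$ with $|\delta_h|\leq1$. Plants with costs $0$, $2$ and $3$ then supply $1$, $\delta_h^+$ and $0$, and earn $\frac32+\delta_h$, $\frac12(\delta_h^+)^2$ and $0$ before the fixed cost.

By \eqref{terminal}, staying from any date $t\geq1$ to the end is worth at least $3-\frac32\sum_ha_{ih}>0$, in every state. So a best response never exits at these dates. Staying from date $0$ to the end is worth
\begin{equation}\label{value}
\sum_{h=1}^H\gamma^h\Big(a_{ih}\delta_h+\tfrac12b_{ih}(\delta_h^+)^2\Big),
\end{equation}
and leaving at date $0$ is worth $0$. In a vertex best response, each type therefore either stays to the end (on) or leaves at once (off), according to the sign of \eqref{value}. This proves (1).

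Under $x_n$, market clearing at date $h$ reads
$$n\delta_h+\delta_h^+\sum_iB_{ih}N_i(n)=e_hr_h(n).$$
Hence $\delta_h=e_hy_h(n)$, and \eqref{value} equals $c_be^2\Sigma_i(n)/(nI_i)$. The run thus follows a trajectory. Statement (3) follows by counting only the gain of the plants of type $i$ that make the worse choice. Finally, if a fraction $\chi_i$ of each type stays, then all $\delta_h$ vanish and all types are indifferent. This is an equilibrium, which proves (2).
\end{proof}

\subsection{Parameters}

Fix an even integer $K\geq1000$. In the rest of this section, $i\in\{0,1,2\}$ is taken modulo $3$. Set
$$\theta_0=K^{-2},\quad\theta_1=\theta_2=\tfrac1{100},\qquad o_0=0,\quad o_1=o_2=20K^4,\qquad\kappa=1+K^2,\quad\lambda=\frac1{2\kappa^3}.$$
The network has ten coordinates and thirteen types. The types are three \emph{oscillators} $O_i$, two \emph{pumps} $V_1,V_2$, a \emph{starter}, and seven \emph{regulators}, each attached to a single coordinate. The table lists all nonzero outputs and reserves.

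\begin{center}
\small
\begin{tabular}{lccll}
\hline
Coordinate & Weight & Demand & Outputs & Reserves\\
\hline
$(i,1)$ & $2$ & $2$ & regulator: $4$; $O_i$: $2$; starter: $1$ & $O_{i-1}$: $1/\theta_{i-1}$; starter: $o_{i-1}/\theta_{i-1}$\\
$(i,2)$ & $1$ & $2$ & regulator: $4$; $O_i$: $2$; starter: $3$ & \\
up & $\lambda$ & $K$ & $V_1$: $1$; $V_2$: $K$ & $O_0$: $K^2$\\
down & $\lambda$ & $1$ & $V_1$: $1$; $V_2$: $1$; starter: $1$ & \\
clock & $200$ & $2$ & regulator: $3$; starter: $1$ & \\
brake & $500$ & $0$ & starter: $1$ & \\
\hline
\end{tabular}
\end{center}

The hypothesis of Lemma~\ref{realize} holds with $\chi=1$ for $V_2$, $\chi=2/3$ for the regulator of the clock, $\chi=1/2$ for the other regulators, and $\chi=0$ for the remaining types.

Fix any trajectory. We write $N_i$ for the count of $O_i$ and $N_s$ for that of the starter. Put $\xi=r_{\up}$, $\zeta=-r_{\dn}$ and $\Lambda(n)=1+K^2N_0(n)/n\in[1,\kappa]$, so that
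$$ny_{\up}=\xi^+/\Lambda-\xi^-,\qquad ny_{\dn}=-\zeta.$$
The following two quantities are nondecreasing in $n$:
\begin{equation}\label{W}
W_1:=\xi+\zeta=(K-1)(n-N_{V_2})+N_s,\qquad W_2:=\xi+K\zeta=(K-1)N_{V_1}+KN_s.
\end{equation}

\subsection{Oscillation of the capacities}

The starter puts every trajectory in the same regime, whatever its first iteration.

\begin{lemma}\label{starter}
The starter is on exactly once, at one of the first three iterations. For $n\geq3$, the residuals $r_{(i,1)}(n)$ and $r_{(i,2)}(n)$ are odd integers in $[-7,1]$ whose difference is $2$ modulo $4$.
\end{lemma}

\begin{proof}
A regulator is on after a positive residual and off after a negative one. Apart from the effect of the starter, a residual $r_{(i,1)}$ or $r_{(i,2)}$ therefore changes by $-2$ or $-4$ if it is positive, by $0$ or $2$ if it is negative, and by one of these four amounts if it is zero. As long as $N_s\leq1$, these residuals stay in $[-7,2]$. Likewise $r_{\mathrm{clock}}\leq2$. Note also that $|ny_h|\leq|r_h|$.

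Suppose that the starter is off at the first two iterations. Then either $r_{\mathrm{clock}}(1)=2$, or $r_{\mathrm{clock}}(1)=-1$ and $r_{\mathrm{clock}}(2)=1$. So at some $n\leq2$ its score is at least $200-3\cdot(2+3)\cdot7-2>0$. Hence it is on by the third iteration.

When the starter has just been on for the first time, $\zeta\geq-2$. From then on $W_1\geq1$. If $\zeta\leq0$, then $\xi>0$, so $V_2$ has a positive score and $\zeta$ does not decrease. Since $\zeta$ never decreases by more than $1$, we keep $\zeta\geq-2$. While $N_s=1$, each reserve $B$ of the starter contributes at most $4nB/(n+B)^2\leq1$ to its score. This score is then at most
$$3\cdot(2+3)\cdot2+3+2+400-500<0.$$
So the starter is never on again. The congruences follow from the table.
\end{proof}

Next we check that the pumps do not disturb the oscillators.

\begin{lemma}\label{energy}
For $n\geq3$ we have $n\,y_{\up}(n)^2\leq\kappa^2$ and $\xi(n)^2+\zeta(n)^2\leq\kappa^3n$.
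\end{lemma}

\begin{proof}
Consider the function
$$Q_n(r,r')=\frac{(r^+)^2}{n\Lambda(n)}+\frac{(r^-)^2}n+\frac{r'^2}n,$$
and let $q_n$ be its value at $(r_{\up}(n),r_{\dn}(n))$. Its Euclidean gradient is $(2/n)$-Lipschitz and equals $2(y_{\up},y_{\dn})$ at that point. At the next iteration, the point moves by $-(1,1)$ if $V_1$ is on, plus $(K,1)$ if $V_2$ is off. By the signs of the scores, each such move has a nonpositive scalar product with the gradient. The total move has squared length at most $\kappa$. Each denominator of $Q_n$ is at most $\kappa n$ and grows by at least $1$. Hence
$$q_{n+1}\leq\frac{\kappa n}{\kappa n+1}\Big(q_n+\frac\kappa n\Big)\leq\max(q_n,\kappa^2).$$
Since $q_3\leq(9K^2+16)/3\leq\kappa^2$, we get $q_n\leq\kappa^2$, which implies both bounds.
\end{proof}

Put $\nu_i(n)=o_i+N_i(n)$. We say that $O_i$ is \emph{low} at $n$ if $\nu_i(n)<\theta_in$, and \emph{high} at $n$ if $\nu_i(n)\geq2\theta_in$. The next lemma says that each oscillator inhibits the following one.

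\begin{lemma}\label{gate}
Let $n\geq\bar n:=16K^2+4$.
\begin{enumerate}[(1)]
\item If $O_{i-1}$ is high at $n$, then $\nu_i(n+1)=\nu_i(n)$.
\item If $O_{i-1}$ is low at $n,\dots,n'-1$, then $\nu_i(n')-\nu_i(n)\geq(n'-n)/3-1$.
\item $N_i(n)\leq n/3+\bar n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n\geq16K^2$, Lemmas~\ref{starter} and~\ref{energy} show that the reserves of $O_i$ contribute to its score a number between $0$ and $K^2/n+\lambda K^2\kappa^2/2\leq1/2$. Its outputs contribute $4ny_{(i,1)}+2ny_{(i,2)}$.

Call $(r_{(i,1)},r_{(i,2)})$ the state of $O_i$. In the state $(1,-1)$, the contribution of the outputs is
$$\frac4{1+\nu_{i-1}(n)/(\theta_{i-1}n)}-2.$$
This is positive if $O_{i-1}$ is low, and at most $-2/3$ if it is high. In every other state allowed by Lemma~\ref{starter}, the contribution is at most $-2$. So $O_i$ can be on only after the state $(1,-1)$. After that state it is on if $O_{i-1}$ is low and off if $O_{i-1}$ is high. This proves (1).

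While $O_i$ is off, a negative residual increases by $2$ and the residual $1$ becomes $-1$. The state $(1,-1)$ is therefore visited between $16K^2$ and $\bar n$. From there, the state follows one of the two loops
$$(1,-1)\xrightarrow{\text{off}}(-1,1)\to(1,-1),\qquad(1,-1)\xrightarrow{\text{on}}(-3,-1)\to(-1,1)\to(1,-1).$$
Statements (2) and (3) follow.
\end{proof}

We say that $O_i$ \emph{leads} at $n$ if
$$n\geq20K^4,\qquad\nu_i(n)\geq n/4,\qquad\nu_{i+1}(n)\geq n/50,\qquad O_{i+2}\text{ is low at }n.$$

\begin{lemma}\label{rotation}
The oscillator $O_1$ leads at $20K^4$. Suppose that $O_i$ leads at $n$, and put $m=\nu_{i+1}(n)/(2\theta_{i+1})$. Then $m$ is an integer with $n\leq m\leq n/\theta_{i+1}$, the count $\nu_{i+1}$ is constant on $[n,10m]$, and $O_{i+2}$ leads at $10m$.
\end{lemma}

\begin{proof}
Up to iteration $20K^4$, the oscillator $O_2$ is high because of $o_2$. Hence $\nu_0(20K^4)\leq\bar n<20K^2$, so $O_0$ is low at $20K^4$. The other conditions hold by the choice of $o_1$ and $o_2$.

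Now let $O_i$ lead at $n$. The number $m$ is an integer since $K$ is even. Its bounds follow from $n/50\leq\nu_{i+1}(n)\leq2n$ and $\theta_{i+1}\leq1/100$.

We claim that $\nu_{i+1}$ and $\nu_{i+2}$ are constant on $[n,m]$. Suppose that they are constant on $[n,l]$, with $l\leq m$. Then $O_{i+1}$ is high at $l$, and $O_{i+2}$ is low on $[n,l]$. By Lemma~\ref{gate}(2),
$$\nu_i(l)\geq n/4+(l-n)/3-1\geq l/5.$$
So $O_i$ is also high at $l$, and Lemma~\ref{gate}(1) extends the claim to $l+1$.

In particular $\nu_i(m)\geq m/5$. For $l\in[m,10m]$ we then have $\nu_i(l)\geq l/50$, so $O_i$ remains high and $\nu_{i+1}$ remains constant. Consequently $O_{i+1}$ is low on $(2m,10m]$, and
$$\nu_{i+2}(10m)\geq(8m-1)/3-1\geq10m/4.$$
These are the conditions for $O_{i+2}$ to lead at $10m$.
\end{proof}

\subsection{Results}

\begin{theorem}\label{thm example}
For every $\delta>0$ there is a market satisfying Assumption~\ref{ass}, with twelve dates, a conventional fleet of capacity $1$, no renewable producers and no common noise, in which every vertex run has the following properties.
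\begin{enumerate}[(1)]
\item The installed capacity under $x_n$ is larger than $0.24$ for infinitely many $n$, and smaller than $0.02$ for infinitely many $n$.
\item $|P(x_n)-p^\star|\geq c\,n^{-1/2-\delta}$ for all large $n$.
\item $c/n\leq\varepsilon_n\leq C/n$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{realize} to the network above, giving capacity $0.99$ to $O_0$ and sharing the remaining $0.01$ equally among the other types.

\textit{Step 1.} By Lemma~\ref{rotation}, the lead passes forever through $O_1,O_0,O_2,O_1,\dots$. Let $n_1<n_2<\cdots$ be the iterations produced by that lemma at which $O_2$ leads, and let $m_k$ be the corresponding values of $m$. Then
$$n_k\leq m_k,\qquad10m_k\leq n_{k+1}\leq10^7K^2n_k,\qquad n_1\leq10^6\cdot20K^4.$$
Since $\nu_0=N_0$, we have $N_0(n_k)\geq n_k/50$ and $N_0(10m_k)=2m_k/K^2$. Hence
\begin{equation}\label{windows}
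\Lambda\geq K^2/100\ \text{ on }[n_k,2n_k],\qquad\Lambda\leq2\ \text{ on }[2m_k,10m_k].
\end{equation}
When $O_0$ leads, the installed capacity is at least $0.99/4$. At iteration $10m_k$ it is at most $0.01+K^{-2}$. This proves (1).

\textit{Step 2.} We show that each cycle multiplies $W_2$ by at least $K/303$. By Lemma~\ref{energy} and \eqref{W}, among the first $n$ iterations there are at most $C\sqrt n$ at which $V_1$ is on or $V_2$ is off. So for all $k$ beyond an index depending only on $K$, there are $l\in[n_k,2n_k]$ and $l'\in[2m_k,10m_k]$ such that
$$\Sigma_{V_2}(l)\geq0,\qquad\Sigma_{V_1}(l')\leq0.$$

At $l$ we have $Kl\,y_{\up}\geq\zeta$. If $\zeta\leq0$, then $W_2\leq W_1$. Otherwise $\xi>0$ and $\zeta\leq K\xi/\Lambda$, so \eqref{windows} gives $W_2\leq101\xi$. In both cases $W_1(l)\geq W_2(l)/101$.

At $l'$ we have $l'y_{\up}\leq\zeta$. If $\xi\leq0$, then $\zeta\geq W_1$. Otherwise $\xi\leq\Lambda\zeta\leq2\zeta$. In both cases $\zeta\geq W_1/3$, and so $W_2(l')=W_1(l')+(K-1)\zeta(l')\geq KW_1(l')/3$.

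Since $W_1$ and $W_2$ are nondecreasing and $n_k\leq l\leq l'\leq n_{k+1}$, we conclude that
$$W_2(n_{k+1})\geq\frac K{303}\,W_2(n_k).$$

\textit{Step 3.} We have $W_2(n_1)\geq K$ and $n_{k+1}\leq n_1(10^7K^2)^k$. Step 2 therefore gives, for large $n$,
$$W_2(n)\geq c\,n^{\alpha_K},\qquad\alpha_K=\frac{\log(K/303)}{\log(10^7K^2)}.$$
Since $\Lambda\leq\kappa$ and $K\leq\kappa$,
$$|y_{\up}(n)|+|y_{\dn}(n)|\geq\frac{|\xi|+K|\zeta|}{\kappa n}\geq c\,n^{\alpha_K-1}.$$
As $\alpha_K\to1/2$, we may choose $K$ with $\alpha_K\geq1/2-\delta$. Then Lemma~\ref{realize}(2) proves (2).

\textit{Step 4.} The upper bound in (3) is Theorem~\ref{thm expl}. For the lower bound, consider the regulator of the coordinate $(0,2)$. By Lemma~\ref{starter}, its score $4r_{(0,2)}$ has absolute value at least $4$, and its count is $(n-N_0(n))/2+O(1)$. By Lemma~\ref{gate}(3), this count lies in $[n/4,3n/4]$ for large $n$. We conclude by Lemma~\ref{realize}(3).
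\end{proof}

Theorems~\ref{thm price} and~\ref{thm example} show that $1/2$ is the largest exponent of price convergence valid for all markets satisfying Assumption~\ref{ass}, although each single market does strictly better. They also show that the cycles, and hence the multiplicity of equilibrium capacities, cannot be removed from the example.

\begin{remark}
The trajectories of our network include all vertex runs of the Frank--Wolfe method, with steps $1/(n+1)$, for minimizing over $\chi\in[0,1]^{13}$ the function
$$\frac12\sum_h\lambda_h\left(\frac{(r_h^+)^2}{1+\sum_jB_{jh}\chi_j}+(r_h^-)^2\right),\qquad r_h=d_h-\sum_jA_{jh}\chi_j.$$
Indeed, its partial derivatives at $\chi=N(n)/n$ are $-\Sigma_j(n)/n$. This function is convex and piecewise rational, with Lipschitz gradient. The non-convergence found in \cite{bcp} therefore also occurs for a semialgebraic objective on a cube, from every starting point and for every oracle that returns vertices.
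\end{remark}

\appendix
\section{An error bound for polyhedra}

\begin{lemma}[Hoffman \cite{hoffman}]\label{hoffman}
Let $\mathcal P=\{z:\ell_k(z)\leq b_k,\ k=1,\dots,m\}$ be a nonempty polyhedron in a finite dimensional normed space, where the $\ell_k$ are linear forms. There is a constant $C$, depending only on these forms and on the norm, such that for every $z$,
$$\operatorname{dist}(z,\mathcal P)\leq C\max_k\big(\ell_k(z)-b_k\big)^+.$$
\end{lemma}

\begin{thebibliography}{99}
\small
\bibitem{aw} J. Abernethy and J.-K. Wang. On Frank--Wolfe and equilibrium computation. \emph{NeurIPS}, 2017.
\bibitem{adt} R. A\"id, R. Dumitrescu and P. Tankov. The entry and exit game in the electricity markets: a mean-field game approach. \emph{J. Dyn. Games} 8, 2021.
\bibitem{bach} F. Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{bl} H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.} 26, 1970.
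\bibitem{bcp} J. Bolte, C. W. Combettes and E. Pauwels. The iterates of the Frank--Wolfe algorithm may not converge. \emph{Math. Oper. Res.} 49, 2024.
\bibitem{ch} P. Cardaliaguet and S. Hadikhanloo. Learning in mean field games: the fictitious play. \emph{ESAIM Control Optim. Calc. Var.} 23, 2017.
\bibitem{source} R. Dumitrescu, M. Leutscher and P. Tankov. Energy transition under scenario uncertainty: a mean-field game of stopping with common noise. arXiv:2210.03554.
\bibitem{dlt} R. Dumitrescu, M. Leutscher and P. Tankov. Linear programming fictitious play algorithm for mean field games with optimal stopping and absorption. \emph{ESAIM Math. Model. Numer. Anal.} 57, 2023.
\bibitem{geist} M. Geist et al. Concave utility reinforcement learning: the mean-field game viewpoint. \emph{AAMAS}, 2022.
\bibitem{gelfand} A. Gelfand, Y. Chen, L. van der Maaten and M. Welling. On herding and the perceptron cycling theorem. \emph{NeurIPS}, 2010.
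\bibitem{gp} L. Glass and J. S. Pasternack. Stable oscillations in mathematical models of biological control systems. \emph{J. Math. Biol.} 6, 1978.
\bibitem{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{jordan} J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. \emph{Games Econom. Behav.} 5, 1993.
\bibitem{lp} P. Lavigne and L. Pfeiffer. Generalized conditional gradient and learning in potential mean field games. \emph{Appl. Math. Optim.} 88, 2023.
\bibitem{entropy} \emph{Learning mean-field games of optimal stopping via entropy regularization}. Preprint, arXiv:2612.32501, 2026.
\bibitem{perrin} S. Perrin, J. P\'erolat, M. Lauri\`ere, M. Geist, R. \'Elie and O. Pietquin. Fictitious play for mean field games: continuous time analysis and applications. \emph{NeurIPS}, 2020.
\bibitem{sz} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
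\bibitem{shapley} L. S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, Princeton University Press, 1964.
\bibitem{wkp} E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank--Wolfe algorithms with open-loop step-sizes. \emph{AISTATS}, 2023.
\end{thebibliography}

\end{document}
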